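\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\heading}[1]{\bigskip\noindent\underline{#1}\par\nopagebreak\bigskip}

\begin{document}

\title{A short proof of Fresen's theorem on convex subsets of Lorentz balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fresen found explicit convex sets of large Gaussian measure inside sub-level sets of $\sum_{i=1}^n i^{-2r}x_{[i]}^{2(p-1)}$, for $n\geq3$, $r\geq0$ and $p\geq1$. We give a short, self-contained proof of all cases of his theorem, with the same norms and bounds. It uses one union bound, for a convex set that does not depend on $r$ or $p$. Two formulas in the original statement must be read with the conventions of that paper: one needs unequal universal constants, and the other needs a deviation parameter $t\geq1$.
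\end{abstract}

\section{Introduction}

\heading{The starting point}

Write $x_{[1]}\geq\dots\geq x_{[n]}$ for the absolute values of the coordinates of $x\in\mathbb{R}^n$ in non-increasing order, and for $r\geq0$ and $p\geq1$ put
\[
F(x)=\sum_{i=1}^n i^{-2r}x_{[i]}^{2(p-1)}.
\]
For $p>1$ the sub-level sets of $F$ are Lorentz balls, and they fail to be convex when $p<3/2$. Let $X$ be a standard normal vector in $\mathbb{R}^n$, $n\geq3$, and let $t>0$. Fresen \cite[Theorem 7]{Fr} gave an explicit norm $|\cdot|_\sharp$ and explicit levels $S$ and $R$ for which
\[
\mathbb{P}\{|X|_\sharp\leq S\}\geq1-Ce^{-t^2/2}\qquad\text{and}\qquad |X|_\sharp\leq S\ \Rightarrow\ F(X)\leq R.
\]
The formulas are divided into four cases according to the position of $(r,p)$.

\heading{The goal of this paper}

We prove this theorem by showing that, in every case, the set $\{|x|_\sharp\leq S\}$ contains the same convex body
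\[
K_t=\Big\{x\in\mathbb{R}^n:\Big(\sum_{i=1}^k x_{[i]}^2\Big)^{1/2}\leq3\sqrt{k\ln\frac{en}{k}}+t\ \text{ for } k=1,\dots,n\Big\}.
\]
A union bound gives $\mathbb{P}\{X\notin K_t\}\leq e^{-t^2/2}$. The rearrangement of any point of $K_t$ splits into a head of Euclidean length at most $2t$ and a tail on which $x_{[i]}\leq6\sqrt{\ln(en/i)}$. After that, only H\"older's inequality and two elementary sums are needed.

\heading{Motivation and relationship to \cite{Fr}}

Up to a factor $p^2$, $F$ is almost everywhere the squared length of the gradient of $\sum i^{-r}x_{[i]}^p$. This is how it enters the randomized Dvoretzky theorem for Lorentz spaces \cite{FrL}, where having a true norm keeps the net argument under control as $p\to1$. Large convex subsets are also the subject of Talagrand's convexity problem, treated for permutation invariant sets by Song \cite{So} and in general by Hua, Song and Tudose \cite{HST}. Those results concern Minkowski sums and are not used here.

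Fresen's proof is the only earlier one we know of. It relies on the Gaussian concentration inequality, a quoted lemma on normal order statistics, and estimates of incomplete gamma functions, medians and Lipschitz constants. Its longest part concerns the segment $p=2-2r$, where the norm is defined through a sum of two sequences. There the index at which the two sequences cross is located, and integrals are estimated on each side of it in several regimes. The proof below needs none of these steps. On that segment we use one of the two sequences for the head and the other for the tail, each over the whole range of indices, so the crossing point plays no role.

The theorem and its norms are Fresen's, as are the uses of H\"older's inequality in (\ref{holder}) and Lemma \ref{linear}. The other tools are also familiar. Lemma \ref{measure} is a standard union bound; for related estimates on the largest Gaussian coordinates see \cite{GLMP} and \cite[Appendix E]{BLT}. Treating the largest coordinates separately from the rest is a classical device, used for example by Montgomery-Smith \cite{MS}, and by Mendelson \cite{Me} with the head measured in the Euclidean norm as it is here. Our contribution is the short route from these tools to the theorem.

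\heading{More on this paper}

The main result is Theorem \ref{main}. It has $1$ in place of $C$ in the probability bound, and it removes a factor $C^{1/(p-1)}$ from $S$ in Case IVa. In two places we spell out the conventions of \cite[Section 2]{Fr}. The formula $R=S=C\sum(\cdots)$ of Case II means that $R$ and $S$ are two universal multiples of the same sum, and the last inequality of Case IVb is meant for $t\geq1$. Remark \ref{reading} shows that these formulas are false without such a reading. Remark \ref{sharp}, which is not needed for the theorem, shows that for $1<p<3/2$ the set $K_t$ gives the right order of deviation of $F(X)$ for every $t>0$.

\section{Notation and conventions}

Throughout, $n\geq3$, $r\geq0$, $p\geq1$ and $t>0$. We write $C,c$ for positive universal constants, not necessarily the same at each occurrence, and $|\cdot|$ for the Euclidean norm. A sum with upper limit $m$ stops at $\lfloor m\rfloor$. We set $0^0=1$, $1/0=\infty$, $s_+=\max\{s,0\}$, and
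\[
q=p-1,\qquad \kappa=2-2r-p,\qquad L_i=\ln\frac{en}{i},\qquad h(s)=\frac{\ln n}{1+|s|\ln n}.
\]
We use the following facts freely. Both $L_i$ and $\sum_{i=1}^n1/i$ lie in $[1,2\ln n]$. For $i\leq n/e$ we have $L_i\leq2\ln(n/i)$, and $i\ln(n/i)$ is increasing in this range. Next,
\[
h(s)\leq\min\{\ln n,1/|s|\}\leq2h(s),
\]
and $(y+z)^\alpha\leq y^\alpha+z^\alpha$ for $y,z\geq0$ and $0\leq\alpha\leq1$. Finally, if $v_1\geq\dots\geq v_n\geq0$, $v_1>0$ and $\alpha\geq1$, then $(\sum v_ix_{[i]}^\alpha)^{1/\alpha}$ is a norm, since it is the maximum over permutations $\pi$ of the seminorms $(\sum v_i|x_{\pi(i)}|^\alpha)^{1/\alpha}$.

The size of $F$ on $K_t$ will be expressed through
\[
M=\sum_{i=1}^ni^{-2r}L_i^q,\qquad
D=\begin{cases}\big(\sum_{i=1}^ni^{-2r/(2-p)}\big)^{2-p},&p<2,\\ 1,&p\geq2.\end{cases}
\]
By H\"older's inequality if $p<2$, and by monotonicity of the $\ell_\alpha$ norms if $p\geq2$,
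\begin{equation}
F(x)\leq D|x|^{2q}\qquad\text{for all }x\in\mathbb{R}^n.\label{holder}
\end{equation}

\section{Lemmas}

The first lemma is the only probabilistic step in the proof.

\begin{lemma}\label{measure}
$\mathbb{P}\{X\notin K_t\}\leq e^{-t^2/2}$.
\end{lemma}

\begin{proof}
Let $Z$ be standard normal in $\mathbb{R}^k$ and let $\rho>1$. Since $\mathbb{E}\exp((1-\rho^{-2})|Z|^2/2)=\rho^k\leq e^{k(\rho-1)}$, Markov's inequality gives
\[
\mathbb{P}\{|Z|>\rho\sqrt k\}\leq e^{k(\rho-1)-k(\rho^2-1)/2}=e^{-k(\rho-1)^2/2}.
\]
Take $\rho\sqrt k=3\sqrt{kL_k}+t$, so that $k(\rho-1)^2\geq4kL_k+t^2$. There are $\binom nk\leq e^{kL_k}$ sets of $k$ coordinates, and therefore
\[
\mathbb{P}\{X\notin K_t\}\leq\sum_{k=1}^ne^{-kL_k-t^2/2}\leq e^{-t^2/2}\sum_{k=1}^\infty e^{-k}.
\]
The last sum is less than $1$.
\end{proof}

\begin{lemma}\label{split}
If $x\in K_t$ and $v\in[0,\infty)^n$, then
\begin{align}
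\sum_{i=1}^nv_ix_{[i]}&\leq6\sum_{i=1}^nv_i\sqrt{L_i}+2t|v|,\label{splitlin}\\
F(x)&\leq36^qM+D(2t)^{2q}.\label{splitF}
\end{align}
\end{lemma}

\begin{proof}
Let $k$ be the last index with $x_{[k]}>6\sqrt{L_k}$, or $k=0$ if there is none, and let $y=(x_{[1]},\dots,x_{[k]},0,\dots,0)$. If $k\geq1$ then $|y|\geq\sqrt k\,x_{[k]}>6\sqrt{kL_k}$, so the definition of $K_t$ gives $|y|\leq|y|/2+t$. In either case,
\[
|y|\leq2t\qquad\text{and}\qquad x_{[i]}\leq6\sqrt{L_i}\quad\text{for }i>k.
\]
The second bound handles the terms with $i>k$ in both sums. The terms with $i\leq k$ contribute at most $|v||y|$ to (\ref{splitlin}), and at most $F(y)\leq D|y|^{2q}$ to (\ref{splitF}).
\end{proof}

\begin{lemma}\label{sums}
We have
\begin{align}
\sum_{i=1}^ni^{s-1}&\leq1+2n^{s_+}h(s)&&(s\leq1),\label{power}\\
\sum_{i=1}^ni^{s-1}L_i^{b-1}&\leq2n^s\big(4h(s/b)\big)^b&&(0\leq s\leq1\leq b).\label{logsum}
\end{align}
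\end{lemma}

\begin{proof}
The first sum is at most
\[
1+\int_0^{\ln n}e^{sz}\,dz=1+n^{s_+}\int_0^{\ln n}e^{-|s|z}\,dz\leq1+n^{s_+}\min\{\ln n,1/|s|\}.
\]
The second sum is at most $n^s(2\ln n)^b$, because $i^{s-1}\leq n^s/i$. If $s>0$, then $L_i\leq(2b/s)e^{sL_i/(2b)}$ gives $L_i^{b-1}\leq(2b/s)^{b-1}(en/i)^{s/2}$. Since $\sum_{i=1}^n i^{s/2-1}\leq(2/s)n^{s/2}$, the second sum is also at most $2n^s(2b/s)^b$. Now use $\min\{\ln n,b/s\}\leq2h(s/b)$.
\end{proof}

The norms in Cases II, III and IVa all come from the following construction.

\begin{lemma}\label{linear}
Let $1\leq p<3/2$ and $m\in\{n/e,n\}$. Given positive numbers $(u_i)_{i\leq m}$, put
\[
T=\sum_{i=1}^mi^{-2r}u_i^{2q},\qquad v_i=i^{-2r}u_i^{2q-1}\quad(i\leq m),\qquad v_i=0\quad(i>m).
\]
Then for all $x\in\mathbb{R}^n$,
\[
F(x)\leq6\,T^{1-2q}\Big(\sum_{i=1}^mv_ix_{[i]}\Big)^{2q}.
\]
If $p\geq3/2-2r$ and $iu_i^2$ is non-decreasing, then $v_i$ is non-increasing.
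\end{lemma}

\begin{proof}
The terms of $F(x)$ are non-increasing and $n\leq6\lfloor m\rfloor$, so
\[
F(x)\leq6\sum_{i=1}^mi^{-2r}x_{[i]}^{2q}=6\sum_{i=1}^m\big(i^{-2r}u_i^{2q}\big)^{1-2q}\big(v_ix_{[i]}\big)^{2q}.
\]
For $q=0$ this is the claim, and for $q>0$ we apply H\"older's inequality. The last assertion follows from the identity
\begin{equation}
v_i=i^{3/2-2r-p}\,(iu_i^2)^{p-3/2}\qquad(i\leq m),\label{weights}
\end{equation}
in which both exponents are then non-positive.
\end{proof}

\section{Statement and proof of the main result}

The cases are labelled as in \cite[Theorem 7]{Fr}. When comparing formulas, recall that $2q=2(p-1)$ and $1-2q=3-2p$.

\begin{theorem}[Fresen]\label{main}
Let $n\geq3$, $0\leq r<\infty$, $1\leq p<\infty$ and $t>0$. With $|\cdot|_\sharp$, $S$ and $R$ as in any of the cases below, every $x\in\mathbb{R}^n$ satisfies
\begin{equation}
x\in K_t\quad\Rightarrow\quad|x|_\sharp\leq S\quad\Rightarrow\quad F(x)\leq R.\label{chain}
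\end{equation}
In particular $\mathbb{P}\{|X|_\sharp\leq S\}\geq1-e^{-t^2/2}$ for a standard normal vector $X$. The function $|\cdot|_\sharp$ is a norm in Cases I, III and IV, and also in Case II when $p\geq3/2-2r$.

\medskip
\noindent\textbf{Case I:} $p\geq3/2$. Here $|x|_\sharp=F(x)^{1/(2q)}$ and $R=S^{2q}=A+Bt^{2q}$, with
\begin{align*}
A&=\begin{cases}\dfrac{C^pp^pn^{1-2r}(\ln n)^p}{[p+(1-2r)\ln n]^p},&r\leq1/2,\\[3mm]
C^p(\ln n)^{p-1}\big(1+h(1-2r)\big),&r>1/2,\end{cases}\\[1mm]
B&=\begin{cases}C\big[1+h(\kappa)^{2-p}(1+n^\kappa)\big],&p<2,\\ C^p,&p\geq2.\end{cases}
\end{align*}

\noindent\textbf{Case II:} $p<3/2$. Here
\[
|x|_\sharp=\sum_{i=1}^{n/e}\frac{i^{-2r}x_{[i]}}{\big(\ln\frac ni+\frac{t^2}i\big)^{(1-2q)/2}},\qquad
T=\sum_{i=1}^{n/e}i^{-2r}\Big(\ln\frac ni+\frac{t^2}i\Big)^q,
\]
$S=5T$ and $R=30T$. One has $F(x)\leq CT^{1-2q}|x|_\sharp^{2q}$ for all $x$, and
\[
T\leq C\big[1+(1+n^\kappa)h(\kappa)\big]t^{2q}+\begin{cases}Cn^{1-2r}h(1-2r)^p,&r\leq1/2,\\ C(\ln n)^{p-1}\big(1+h(1-2r)\big),&r>1/2.\end{cases}
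\]

\noindent\textbf{Case III:} $p<3/2-2r$. Here $|x|_\sharp=\sum_{i=1}^ni^{-2r}x_{[i]}$. One has $F(x)\leq Cn^{(1-2r)(1-2q)}|x|_\sharp^{2q}$ for all $x$, and
\begin{align*}
S&=Cn^{1-2r}+Cn^{(1-4r)/2}h(1-4r)^{1/2}\,t,\\
R&=Cn^{(1-2r)(1-2q)}S^{2q}\leq Cn^{1-2r}+Cn^\kappa h(1-4r)^q\,t^{2q}.
\end{align*}

\noindent\textbf{Case IV:} $1/4<r\leq1/2$ and $p=2(1-r)$, so that $q=1-2r$.

\smallskip
\noindent\underline{Case IVa:} $q\ln n\geq e$. Here
\[
|x|_\sharp=\sum_{i=1}^{n/e}\beta_i^{-\frac{1-2q}{2q}}i^{-\frac rq}x_{[i]},\qquad
\beta_i=\frac{q^p\ln n}{n^q}\,i^{-2r}\Big(\ln\frac ni\Big)^q+\frac1i,
\]
and the coefficient of $x_{[i]}$ is non-increasing in $i$. One has $F(x)\leq C(\ln n)^{1-2q}|x|_\sharp^{2q}$ for all $x$, and
\begin{align*}
S&=C^{1/q}q^{-\frac p{2q}}(\ln n)^{-\frac{1-2q}{2q}}n^{1/2}+C^{1/q}(\ln n)^{1/2}\,t,\\
R&=C(\ln n)^{1-2q}S^{2q}\leq Cq^{-1}n^q+C(\ln n)^{2-p}\,t^{2q}.
\end{align*}
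The same holds with $C$ in place of $C^{1/q}$.

\smallskip
\noindent\underline{Case IVb:} $q\ln n<e$. Here $|x|_\sharp=|x|$. One has $F(x)\leq C(\ln n)|x|_\sharp^{2q}$ for all $x$, and
\[
S=3\sqrt n+t,\qquad R=C(\ln n)S^{2q}\leq C(\ln n)\max\{1,t\}^{2q}.
\]
\end{theorem}

\begin{proof}
The probability bound follows from (\ref{chain}) and Lemma \ref{measure}. In each case the second implication in (\ref{chain}) is immediate from the comparison between $F$ and $|\cdot|_\sharp$ and the definition of $R$.

\medskip
\noindent\textbf{Case I.} Since $2q\geq1$, $|\cdot|_\sharp$ is a norm. By (\ref{splitF}) it is enough to show that $36^qM\leq A$ and $4^qD\leq B$. For every $p\geq1$,
\begin{equation}
M\leq\begin{cases}2n^{1-2r}\Big(\dfrac{4p\ln n}{p+(1-2r)\ln n}\Big)^p,&r\leq1/2,\\[3mm]
(2\ln n)^{p-1}\big(1+2h(1-2r)\big),&r>1/2.\end{cases}\label{Mbound}
\end{equation}
The first line is (\ref{logsum}) with $s=1-2r$ and $b=p$, and the second follows from $L_i\leq2\ln n$ and (\ref{power}). This gives $36^qM\leq A$. If $p\geq2$ then $D=1$. If $p<2$, apply (\ref{power}) with $s=\kappa/(2-p)=1-2r/(2-p)$. Since $|s|\geq|\kappa|$,
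\[
D\leq\big(1+2n^{s_+}h(s)\big)^{2-p}\leq1+2n^{\kappa_+}h(\kappa)^{2-p}.
\]
So $4^qD\leq B$ in both ranges of $p$.

\medskip
\noindent\textbf{Case II.} Use Lemma \ref{linear} with $m=n/e$ and $u_i^2=\ln(n/i)+t^2/i$. Then $\sum v_ix_{[i]}=|x|_\sharp$, so $F(x)\leq6T^{1-2q}|x|_\sharp^{2q}$. As $iu_i^2$ is increasing, $|\cdot|_\sharp$ is a norm when $p\geq3/2-2r$. For $x\in K_t$ and $i\leq n/e$, the constraint with $k=i$ gives
\[
x_{[i]}\leq3\sqrt{L_i}+t/\sqrt i\leq3\sqrt{2\ln(n/i)}+t/\sqrt i\leq\sqrt{19}\,u_i.
\]
Hence $|x|_\sharp\leq5\sum v_iu_i=5T$. Finally $T\leq M+t^{2q}\sum_{i=1}^ni^{\kappa-1}$, so (\ref{Mbound}) and (\ref{power}) give the stated bound on $T$.

\medskip
\noindent\textbf{Case III.} Now $r<1/4$ and $p<3/2$. Use Lemma \ref{linear} with $m=n$ and $u_i=1$, so that $v_i=i^{-2r}$ and $|x|_\sharp=\sum v_ix_{[i]}$ is a norm. By (\ref{logsum}) with $(s,b)=(1-2r,3/2)$ and with $(s,b)=(1-4r,1)$,
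\[
T\leq\sum_{i=1}^nv_i\sqrt{L_i}\leq Cn^{1-2r},\qquad|v|^2\leq8n^{1-4r}h(1-4r).
\]
Lemma \ref{linear} now gives the comparison with $F$, and (\ref{splitlin}) gives $|x|_\sharp\leq S$ on $K_t$. The bound on $R$ follows by raising each term of $S$ to the power $2q$, since $(1-2r)(1-2q)+(1-4r)q=\kappa$.

\medskip
\noindent\textbf{Case IVa.} Put $a=q^pn^{-q}\ln n$. Use Lemma \ref{linear} with $m=n/e$ and
\begin{equation}
u_i^{2q}=i^{2r}\beta_i=a\Big(\ln\frac ni\Big)^q+i^{-q}.\label{profile}
\end{equation}
Then $v_i=\beta_i/u_i$ is the coefficient of $x_{[i]}$ in $|x|_\sharp$. It is non-increasing because $(iu_i^2)^q=a(i\ln(n/i))^q+1$ is increasing. By (\ref{Mbound}), $M\leq Cq^{-p}n^q$, and so
\[
T=\sum_{i=1}^{n/e}\beta_i\leq aM+2\ln n\leq C\ln n.
\]
This gives the comparison with $F$. Keeping only the first term on the right of (\ref{profile}) shows that $\sqrt{L_i}\leq\sqrt2\,a^{-1/(2q)}u_i$. Keeping only the second shows that $iu_i^2\geq1$, whence $v_i\leq i^{-1/2}$ by (\ref{weights}). Since $\sum v_iu_i=T$, inequality (\ref{splitlin}) yields, for $x\in K_t$,
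\[
|x|_\sharp\leq6\sqrt2\,a^{-1/(2q)}T+2t\sqrt{2\ln n}\leq C\big(a^{-1/(2q)}\ln n+t\sqrt{\ln n}\big).
\]
The right side is the stated $S$ with $C$ in place of the larger factor $C^{1/q}$. With either factor,
\[
(\ln n)^{1-2q}S^{2q}\leq Ca^{-1}\ln n+C(\ln n)^{1-q}t^{2q},
\]
and $a^{-1}\ln n=q^{-q}q^{-1}n^q\leq2q^{-1}n^q$.

\medskip
\noindent\textbf{Case IVb.} Here $D=(\sum_{i=1}^n1/i)^{2-p}\leq2\ln n$, so the comparison with $F$ is (\ref{holder}). The constraint with $k=n$ in the definition of $K_t$ says exactly that $|x|\leq S$. Lastly $S^{2q}\leq3n^q+t^{2q}\leq3e^e+t^{2q}$.
\end{proof}

\section{Constants, simplified bounds and sharpness}

We first justify the two readings of \cite[Theorem 7]{Fr} mentioned in the introduction.

\begin{remark}\label{reading}
In Case II one cannot take $R=S=\lambda T$ with a single universal constant $\lambda$, although one can take $R=S=30T$ after multiplying $|\cdot|_\sharp$ by $6$. In Case IVb with $p>1$, one cannot replace $\max\{1,t\}$ by $t$ for all $t>0$.
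\end{remark}

\begin{proof}[Explanation for Remark \ref{reading}]
In Case II let $n=3$, so that the sums defining $T$ and $|\cdot|_\sharp$ have one term. With $u_1^2=\ln3+t^2$, the vector $x=\lambda u_1(1,1,1)$ has $|x|_\sharp=\lambda T$ and $F(x)=(1+4^{-r}+9^{-r})\lambda^{2q}T$. This exceeds $\lambda T$ when $p$ is close to $3/2$, and by continuity the implication then fails on a set of positive measure. The statement about $6|\cdot|_\sharp$ is a rewording of Case II. In Case IVb, $R\geq c\ln n$ for all $t$, whereas $t^{2q}\to0$ as $t\to0$.
\end{proof}

If the particular norms are not required, $K_t$ can itself serve as the convex subset, and Cases II--IV reduce to one bound. Sharpness for $t=C$ and for $t\to\infty$ is discussed in \cite[Remark 8]{Fr}. The following covers all $t$.

\begin{remark}\label{sharp}
Let $n\geq3$, $r\geq0$, $1<p<3/2$ and $t>0$, and put $Q=M+Dt^{2q}$. Then $K_t\subseteq\{F\leq6Q\}$, and
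\[
\mathbb{P}\{F(X)>6Q\}\leq e^{-t^2/2},\qquad\mathbb{P}\{F(X)\geq cQ\}\geq ce^{-t^2/2}.
\]
\end{remark}

\begin{proof}[Explanation for Remark \ref{sharp}]
The inclusion and the upper bound follow from (\ref{splitF}) and Lemma \ref{measure}. For the lower bound it suffices to treat the two terms of $Q$ separately.

The unit vector $\theta$ with $\theta_i$ proportional to $i^{-r/(2-p)}$ has $F(\theta)=D$. Put $g=\langle X,\theta\rangle$. The vector $X'=2g\theta-X$ is again standard normal. Since $2q<1$, the function $F(x)=\max_\pi\sum i^{-2r}|x_{\pi(i)}|^{2q}$ is subadditive, so $F(X)+F(X')\geq D|2g|^{2q}$. Thus
\[
2\,\mathbb{P}\{F(X)\geq Dt^{2q}/2\}\geq\mathbb{P}\{|g|\geq t/2\}\geq ce^{-t^2/2}.
\]

Next fix a universal $c_0\in(0,1)$ with $\mathbb{P}\{|g|\geq c_0\sqrt L\}\geq2e^{1-L}$ for all $L\geq2$. For $i\leq n/e$, the number of indices $j$ with $|X_j|\geq c_0\sqrt{L_i}$ is then binomial with mean $\mu\geq2i$. By the Paley--Zygmund inequality it is at least $i$ with probability at least $\mu^2/(4\mu^2+4\mu)\geq1/6$. Therefore
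\[
Y=\sum_{i=1}^{n/e}i^{-2r}L_i^q\,1_{\{X_{[i]}\geq c_0\sqrt{L_i}\}}
\]
satisfies $0\leq Y\leq M$ and $\mathbb{E}Y\geq M/36$, where we truncated the sum $M$ as in Lemma \ref{linear}. It follows that $\mathbb{P}\{Y\geq M/72\}\geq1/72$, and $F(X)\geq c_0Y$ completes the argument.
\end{proof}

\end{document}
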